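\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\score}{\mathtt{score}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\pdim}{Pdim}
\DeclareMathOperator{\conv}{conv}

\title{Sample Complexity of Tree Search Configuration:\\ A Short Proof via Helly's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programming solvers build search trees using rules whose parameters can be tuned on sample instances. Balcan, Prasad, Sandholm, and Vitercik bounded the number of samples this tuning requires. In this paper we give a short proof of their main theorem on generic tree search. Earlier proofs enumerate the boundaries at which the algorithm changes its behavior and then count the regions these boundaries create. We use only that the parameters leading to a given run form a convex set. By Helly's theorem, the runs of a $d$-parameter algorithm on an entire sample can then be encoded by $d$ of those runs. The same counting lemma recovers their bounds for Chv\'atal-Gomory cuts and for cut-selection policies. For $W$ sequential cuts on $m$ constraints, it improves the leading factor from $mW^2$ to $W(m+W)$.
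\end{abstract}

\section{Introduction}

\emph{Branch-and-cut (B\&C)} solves an integer program (IP) through a long series of choices: which node to explore, which cutting plane to add, and which variable to branch on. Solvers often make each choice by maximizing a weighted sum of scores. The weights can be fitted to a training set of IPs from the application of interest, provided the set is large enough that performance on it predicts performance on new IPs.

Balcan, Prasad, Sandholm, and Vitercik~\cite{BPSV21} showed how large is large enough by bounding the \emph{pseudo-dimension} of the algorithm's performance. Their most general result~\cite[Theorem~5.2]{BPSV21} concerns tree search with $d$ weights and $\kappa$ rounds, where each round has $t$ steps and step $j$ offers $T_j$ actions. It bounds the pseudo-dimension by
\begin{equation}\label{eq:original}
O\Bigg(d\kappa\sum_{j=1}^t\log T_j+d\log d\Bigg).
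\end{equation}

We give a proof of this theorem that fits on a page and needs nothing beyond elementary convexity. The method also yields every other pseudo-dimension bound in~\cite{BPSV21}.

\subsection{Summary of contributions and overview of techniques}

Our main contribution is the proof of~\eqref{eq:original}, in the explicit form $4d(1+\kappa\sum_j\log_2T_j)$. On one instance there are at most $L=\prod_jT_j^{\kappa}$ runs, and the weights that produce a given run form a convex set. A joint behavior on $N$ instances is therefore an intersection of $N$ convex sets. After shrinking the sets to make them compact, we represent each intersection by its point nearest the origin. Helly's theorem shows that $d$ of the $N$ sets suffice to locate this point. Shattering $N$ instances thus requires
\[
2^N\le\sum_{k=0}^d\binom Nk L^k\le(2L)^d\,(3/2)^N,
\]
and taking logarithms finishes the proof. The complete argument consists of Section~\ref{sec:count} and the one-paragraph proof of Theorem~\ref{thm:main}; Sections~\ref{sec:cg} and~\ref{sec:policies} are not needed for it.

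As a second contribution, we apply the same lemma to Chv\'atal-Gomory cuts. For a sequence of $W$ cuts, the analysis in~\cite{BPSV21} uses polynomial hypersurfaces and the VC dimension of a dual class. We replace these with a triangular change of variables. The resulting bound is the number of parameters times a logarithm, which saves a factor of order $\min\{m,W\}$. To our knowledge this sharper bound is new.

\subsection{Related work}

\paragraph{Earlier proofs of the tree search bound.}
Extending work on variable selection~\cite{BDSV18}, the original proof counts by induction the halfspaces that describe one run, and collects their hyperplanes over all runs. It then invokes the general theorem of Balcan et al.~\cite{BDDKSV21}, which rests on Sauer's lemma for dual classes. Cheng and Basu~\cite{CB25} derive the bound from a region count for piecewise-polynomial scores. They also remove the $d\log d$ term, so the order of our tree search bound is not new. The shortest earlier route we know is to list all comparisons the algorithm could make and apply a bound on their sign patterns, as in the Goldberg--Jerrum framework~\cite{GJ95,BIW22}.

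Each of these routes enumerates boundaries, applies a theorem that counts regions, and solves an implicit inequality of the type $2^N\le(cN)^d$. Our proof has no enumeration of boundaries. It counts behaviors directly, and it ends with an inequality that is linear in $N$. Its only outside ingredient is Helly's theorem, whose five-line proof we include. In exchange, it does not cover the nonlinear scores of~\cite{CB25}.

\paragraph{Helly's theorem and sample compression.}
Our ingredients are classical. The fact that $d$ constraints pin down the optimum of a convex program in $\R^d$ is used to prove the fractional Helly theorem~\cite[Section~8.1]{Mat02}, and it underlies generalized linear programming~\cite{Ame94} and scenario optimization~\cite{CC05}. Counting cells by an extreme point is a standard device for hyperplane arrangements~\cite[Section~6.1]{Mat02}. Encoding a labeled sample by a few of its members is sample compression~\cite{FW95}. The closest result of this kind is due to Daniely and Shalev-Shwartz~\cite{DS14}, who give a compression scheme for classifiers that maximize a linear score. What we add is the observation that an entire adaptive run can serve as one label, because convexity is all that the count requires.

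\paragraph{Other guarantees for branch-and-cut.}
Later work gives sharper bounds for path-wise scoring rules~\cite{BPSV22a}, and treats Gomory mixed-integer cuts~\cite{BPSV22b} and cuts chosen by neural networks~\cite{CKFB24}. Khalife and Lodi~\cite{KL25} prove sample complexity lower bounds for learning to cut. Sharma~\cite{Sha26} shows that a single Chv\'atal-Gomory cut has pseudo-dimension at least $m$ in a restricted model of B\&C.

\section{Problem formulation}

This section fixes our conventions for B\&C and recalls the notion of pseudo-dimension.

\subsection{Branch-and-cut}\label{sec:bc}

An IP $(\vec c,A,\vec b)$, with $\vec c\in\R^n$, $A\in\Z^{m\times n}$, and $\vec b\in\Z^m$, asks for
\[
\max\{\vec c^T\vec x: A\vec x\le\vec b,\ \vec x\ge0,\ \vec x\in\Z^n\}.
\]
Each $\vec u\in[0,1]^m$ yields the \emph{Chv\'atal-Gomory (CG) cut} $\lfloor\vec u^TA\rfloor\vec x\le\lfloor\vec u^T\vec b\rfloor$, where floors are taken entrywise. When we tune cuts at the root, the rest of B\&C is held fixed. All we use about it is that the tree size is a function of the IP and the cuts added.

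A \emph{scoring rule} assigns a real number to each available action, such as each candidate cut. Given rules $\score_1,\dots,\score_d$ and weights $\vec\mu\in\R^d$, the algorithm takes the action $k$ that maximizes $\sum_i\mu[i]\,\score_i(k)$. As in~\cite{CB25}, ties go to the first action in a fixed order; Appendix~\ref{app:variants} covers other tie-breaking rules. Thus action $k$ is taken exactly when
\begin{equation}\label{eq:argmax}
\sum_i\mu[i]\big(\score_i(k)-\score_i(k')\big)\quad
\begin{cases}>0&\text{for all }k'<k,\\ \ge0&\text{for all }k'>k.\end{cases}
\end{equation}
These inequalities are linear in $\vec\mu$, so their solution set is convex.

\subsection{Learning theory background}

A class $\mathcal F$ of real-valued functions \emph{shatters} inputs $x_1,\dots,x_N$ if, for some thresholds $r_1,\dots,r_N$, every subset of $[N]$ equals $\{i:f(x_i)\ge r_i\}$ for some $f\in\mathcal F$. The \emph{pseudo-dimension} $\pdim(\mathcal F)$ is the largest number of inputs that $\mathcal F$ shatters. If the functions take values in $[-H,H]$, then $O\big((H/\varepsilon)^2(\pdim(\mathcal F)+\ln(1/\delta))\big)$ independent samples suffice for all empirical averages to be within $\varepsilon$ of their expectations with probability $1-\delta$~\cite{AB99,LLS01}. We therefore state our results in terms of pseudo-dimension.

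\section{Counting with Helly's theorem}\label{sec:count}

In this section we prove the lemma behind all of our bounds. We use Helly's theorem in the following form, proved in Appendix~\ref{app:helly}.

\begin{theorem}[Helly]\label{thm:helly}
If finitely many convex subsets of $\R^d$ have no common point, then some $d+1$ or fewer of them have no common point.
\end{theorem}

\begin{definition}
Let $\Theta\subseteq\R^d$ be convex. A \emph{convex labeling with $L$ labels} is a map $g$ on $\Theta$ that takes at most $L$ values and whose level sets $g^{-1}(a)$ are all convex.
\end{definition}

\begin{lemma}\label{lem:count}
Let $g_1,\dots,g_M$ be convex labelings of $\Theta\subseteq\R^d$ with $L$ labels each, and let $0<\lambda\le1$. The number of values of $g=(g_1,\dots,g_M)$ is at most
\[
\sum_{k=0}^d\binom Mk L^k\;\le\;(L/\lambda)^d(1+\lambda)^M.
\]
\end{lemma}

\begin{proof}
Choose a finite set $S\subseteq\Theta$ on which $g$ takes all of its values, and let
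\[
C_{i,a}=\conv\{\vec y\in S:g_i(\vec y)=a\}.
\]
This set is compact. Since $g_i^{-1}(a)$ is convex, $g_i$ equals $a$ on all of $C_{i,a}$.

Let $(a_1,\dots,a_M)$ be a value of $g$. The sets $C_{1,a_1},\dots,C_{M,a_M}$ share a point of $S$. Let $\vec p$ be their common point of least Euclidean norm, so that $g(\vec p)=(a_1,\dots,a_M)$. These $M$ sets and the open ball $\{\vec y:\|\vec y\|_2<\|\vec p\|_2\}$ have no common point. By Helly's theorem, some $d+1$ or fewer of them have no common point. The ball must be one of these, because all the other sets contain $\vec p$. Hence there is a set $J\subseteq[M]$ with $|J|\le d$ such that $\bigcap_{i\in J}C_{i,a_i}$ contains $\vec p$ and no point of smaller norm. (If $J=\emptyset$, the intersection is $\R^d$.)

A convex set has at most one point of least norm. So the pairs $(i,a_i)$ with $i\in J$ determine $\vec p$, and with it the whole value $g(\vec p)$. There are at most $\sum_{k\le d}\binom MkL^k$ such collections of pairs. Finally, $L^k\le(L/\lambda)^d\lambda^k$ for $k\le d$, so the binomial theorem gives the stated inequality.
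\end{proof}

The lemma translates directly into a pseudo-dimension bound.

\begin{corollary}\label{cor:pdim}
Let $\mathcal F=\{f_{\vec\mu}:\vec\mu\in\Theta\}$, where $\Theta\subseteq\R^d$ is convex. Suppose that for each input $x$ there are at most $q$ convex labelings of $\Theta$, with $L$ labels each, whose values at $\vec\mu$ determine $f_{\vec\mu}(x)$. Then $\pdim(\mathcal F)\le4d\log_2(2qL)$.
\end{corollary}

\begin{proof}
If $N$ inputs are shattered, their labelings jointly take at least $2^N$ values. Lemma~\ref{lem:count} with $M\le qN$ and $\lambda=1/(2q)$ gives $2^N\le(2qL)^de^{N/2}$. Since $e^{1/2}<2^{3/4}$, we get $2^{N/4}\le(2qL)^d$.
\end{proof}

\section{Learning Chv\'atal-Gomory cuts}\label{sec:cg}

We first apply the lemma to CG cuts at the root, moving from one cut to sequences and then to waves. Throughout, the inputs are the IPs with $\|A\|_{1,1}=\sum_{i,j}|A[i,j]|\le\alpha$ and $\|\vec b\|_1\le\beta$. We may take $\alpha$ and $\beta$ to be integers. Every column of $[A\ \vec b]$ has $\ell_1$-norm at most $\gamma=\alpha+\beta$.

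Our labelings come from the following observation. As $\vec u$ ranges over an axis-parallel unit cube, $\vec u^T\vec a$ stays in an interval of length $\|\vec a\|_1$. The level sets of its floor are slabs intersected with the cube. Hence, for any integer $h\ge\|\vec a\|_1$,
\begin{equation}\label{eq:floor}
\vec u\mapsto\lfloor\vec u^T\vec a\rfloor\ \text{ is a convex labeling of the cube with $h+1$ labels.}
\end{equation}

\subsection{Learning one cut}

Let $f_{\vec u}(\vec c,A,\vec b)$ be the tree size when the cut given by $\vec u$ is added at the root. The following implies the $O(m\log(m(\alpha+\beta+n)))$ bound of~\cite[Theorem~3.3]{BPSV21}.

\begin{theorem}
$\pdim(\{f_{\vec u}:\vec u\in[0,1]^m\})\le4m\log_2\big(2(n+1)(\gamma+1)\big)$.
\end{theorem}

\begin{proof}
The cut consists of the numbers $\lfloor\vec u^T\vec a\rfloor$ for the $n+1$ columns $\vec a$ of $[A\ \vec b]$. By~\eqref{eq:floor}, Corollary~\ref{cor:pdim} applies with $q=n+1$ and $L=\gamma+1$.
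\end{proof}

\subsection{Learning sequential cuts}\label{sec:seq}

Now $W$ cuts are added in turn, and each may use the earlier ones. Let $R_1,\dots,R_m$ be the rows of $[A\ \vec b]$. The $w$th cut has parameters $\vec u_w\in[0,1]^{m+w-1}$ and is the row\footnote{This is the process defined in~\cite[Section~3.2]{BPSV21}. The recurrence used to prove Lemma~3.4 in the June 2021 version of that paper passes \emph{unrounded} rows to later cuts, which can give different cuts. Appendix~\ref{app:variants} proves the bound for that variant as well.}
\begin{equation}\label{eq:rec}
R_{m+w}=\Bigg\lfloor\sum_{j<m+w}u_w[j]\,R_j\Bigg\rfloor.
\end{equation}
There are $P=mW+\binom W2$ parameters in all. Let $f_{\vec u_1,\dots,\vec u_W}$ be the resulting tree size.

We count the possible cuts one row at a time, as is customary for the layers of a neural network~\cite{AB99}. The entries may double with each row, so we first express the rows in terms of the original data and the rounding errors, which stay small.

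\begin{lemma}\label{lem:seq}
Fix $N$ IPs and let $K=2(n+1)W(W+1)(\gamma+W)$. As $(\vec u_1,\dots,\vec u_W)$ varies, the $N$ sequences of cuts jointly take at most $K^Pe^{N/2}$ values.
\end{lemma}

\begin{proof}
Place the $N$ matrices $[A\ \vec b]$ side by side, giving $M=N(n+1)$ columns. Since~\eqref{eq:rec} acts on each column separately, we may run it on this wide matrix. Fix $w\in[W]$, put $D=m+w-1$, and fix an attainable value $R\in\Z^{D\times M}$ of the first $D$ rows. We show that the next row $\lfloor\vec u^TR\rfloor$, with $\vec u\in[0,1]^D$, takes at most $K^De^{N/(2W)}$ values. Multiplying over $w$ then proves the lemma.

Choose one sequence $\vec u_1,\dots,\vec u_{w-1}$ that produces $R$. Let $U$ be the strictly lower triangular $D\times D$ matrix whose first $m$ rows are zero and whose row $m+\ell$ is $\vec u_\ell^T$ padded with zeros. Put $E=(I-U)R$. The first $m$ rows of $E$ are those of $R$. The other $w-1$ rows are the rounding errors in~\eqref{eq:rec}, with entries in $(-1,0]$. So each column of $E$ has $\ell_1$-norm at most $\gamma+W-1$. Setting $\vec v^T=\vec u^T(I-U)^{-1}$, we have
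\[
\vec u^TR=\vec v^TE\qquad\text{and}\qquad v[j]=u[j]+\sum_{\ell>j}U[\ell,j]\,v[\ell].
\]

Each column of $U$ has at most $W-1$ nonzero entries, all in $[0,1]$. Once $\lfloor v[\ell]\rfloor$ is known for all $\ell>j$, the second equation therefore confines $v[j]$ to an interval of length $W$, which leaves at most $W+1$ choices for $\lfloor v[j]\rfloor$. Hence $\vec v$ lies in one of at most $(W+1)^D$ cubes $\vec z+[0,1)^D$ with $\vec z\in\Z^D$.

On each such cube, the $M$ entries of $\lfloor\vec v^TE\rfloor$ are convex labelings with $\gamma+W$ labels, by~\eqref{eq:floor}. Applying Lemma~\ref{lem:count} to each cube with $\lambda=1/(2(n+1)W)$ bounds the number of possible next rows by
\[
(W+1)^D\Big(\frac{\gamma+W}{\lambda}\Big)^De^{\lambda M}=K^De^{N/(2W)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:seq}
$\pdim(\{f_{\vec u_1,\dots,\vec u_W}\})\le4P\log_2K=O\big(W(m+W)\log(W(\alpha+\beta+n))\big)$.
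\end{theorem}

\begin{proof}
If $N$ IPs are shattered, Lemma~\ref{lem:seq} gives $2^N\le K^Pe^{N/2}$, so $2^{N/4}\le K^P$.
\end{proof}

Since $W(m+W)\le2mW^2$, this implies the $O(mW^2\log(mW(\alpha+\beta+n)))$ bound of~\cite[Theorem~3.5]{BPSV21}.

\subsection{Learning waves of cuts}

Suppose the cuts arrive in $W$ waves of $k$, and each cut uses only the original constraints and earlier waves. The next result implies the $O(mk^2W^2\log(mkW(\alpha+\beta+n)))$ bound of~\cite[Theorem~3.6]{BPSV21}, from which we take the reduction.

\begin{theorem}
The tree-size functions for $W$ waves of $k$ CG cuts have pseudo-dimension $O\big(kW(m+kW)\log(kW(\alpha+\beta+n))\big)$.
\end{theorem}

\begin{proof}
List the $kW$ cuts wave by wave, and let each cut put multiplier zero on the earlier cuts of its own wave. This exhibits the class as a subclass of the one for $kW$ sequential cuts, so Theorem~\ref{thm:seq} applies.
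\end{proof}

\section{Learning policies for cut selection}\label{sec:policies}

We next let the cut depend on the IP. Each IP has a set of candidate cuts, and $d$ scoring rules assign values to each pair of an IP and a candidate. Let $f_{\vec\mu}$ be the tree size when the candidate with the highest $\vec\mu$-weighted score is added at the root.

\begin{theorem}\label{thm:policy}
If every IP has at most $r$ distinct candidates, then $\pdim(\{f_{\vec\mu}:\vec\mu\in\R^d\})\le4d\log_2(2r)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:argmax}, the map from $\vec\mu$ to the selected candidate is a convex labeling with $r$ labels. Apply Corollary~\ref{cor:pdim} with $q=1$.
\end{proof}

The candidates may equally be sequences of cuts, each scored as a whole.

\begin{corollary}
If the candidates are all sequences of $W$ CG cuts, then on IPs with $\|A\|_{1,1}\le\alpha$ and $\|\vec b\|_1\le\beta$ the pseudo-dimension is $O\big(dW(m+W)\log(W(\alpha+\beta+n))\big)$.
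\end{corollary}

\begin{proof}
Lemma~\ref{lem:seq} with $N=1$ shows that Theorem~\ref{thm:policy} applies with $r=2K^P$.
\end{proof}

These two results imply the bounds $O(d\log(rd))$ and $O(dmW^2\log(dW(\alpha+\beta+n)))$ of~\cite[Theorem~4.1 and Corollary~4.2]{BPSV21}.

\section{Sample complexity of general tree search}\label{sec:tree}

We now prove the main theorem, in the model of~\cite[Section~5]{BPSV21}. An input $x$ determines an initial state. The algorithm then runs for $\kappa$ rounds of $t$ steps each. Step $j$ has $T_j$ actions, scoring rules $\score_{j,1},\dots,\score_{j,d_j}$, and weights $\vec\mu_j\in\R^{d_j}$. When the algorithm reaches step $j$ in state $s$, it takes the action $k\in[T_j]$ that maximizes
\[
\sum_{i=1}^{d_j}\mu_j[i]\,\score_{j,i}(k,s).
\]
The action leads deterministically from $s$ to a new state. The states, transitions, and scoring rules are otherwise arbitrary.

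Write $\vec\mu=(\vec\mu_1,\dots,\vec\mu_t)\in\R^d$, where $d=\sum_jd_j$. The utility $f_{\vec\mu}(x)$ is assumed to be \emph{final-state-constant}: for each $x$, it depends on $\vec\mu$ only through the final state. Tree size is an example.

\begin{theorem}\label{thm:main}
For every final-state-constant utility,
\[
\pdim(\{f_{\vec\mu}:\vec\mu\in\R^d\})\le4d\Bigg(1+\kappa\sum_{j=1}^t\log_2T_j\Bigg).
\]
\end{theorem}

\begin{proof}
Fix $x$, and label each $\vec\mu$ by the sequence of actions the algorithm takes. There are at most $L=\prod_jT_j^\kappa$ labels. A sequence of actions determines every state along it, and therefore the utility. The algorithm follows the sequence if and only if, in each of those states, $\vec\mu$ satisfies the linear inequalities~\eqref{eq:argmax} for the prescribed action. So the labeling is convex, and Corollary~\ref{cor:pdim} with $q=1$ gives the bound $4d\log_2(2L)$.
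\end{proof}

If every $T_j$ equals $1$, the class has a single function and pseudo-dimension $0$. Otherwise the bound is at most $8d\kappa\sum_j\log_2T_j$. In both cases~\eqref{eq:original} follows. For example, if each round of B\&C chooses among at most $\kappa$ nodes, $r$ cuts, and $n$ variables, then tuning all three policies together has pseudo-dimension $O(d\kappa\log(\kappa rn))$.

\section{Conclusions and open questions}

We derived the pseudo-dimension bounds of~\cite{BPSV21} from one counting lemma: the joint value of any number of convex labelings of $\R^d$ can be encoded by at most $d$ of the labels, together with their indices. For tree search, the label is the whole run. For CG cuts, the labels are the coefficients of the cuts.

Two questions remain. Theorem~\ref{thm:seq} is within a logarithmic factor of the number of parameters; is its $W^2$ term necessary for the size of an actual B\&C tree? And is there an equally direct argument for Gomory mixed-integer cuts, whose coefficients vary continuously with the multipliers?

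\appendix

\section{Additional background about convexity}\label{app:helly}

For completeness we recall Radon's proof of Helly's theorem; see~\cite[Section~1.3]{Mat02}.

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
Let $C_1,\dots,C_k$ be a minimal subfamily with no common point, and suppose $k\ge d+2$. Pick $\vec y_i\in\bigcap_{j\ne i}C_j$ for each $i$. There are reals $c_i$, not all zero, with $\sum_ic_i=0$ and $\sum_ic_i\vec y_i=0$. Scale them so that the positive ones sum to $1$. Then $\vec y=\sum_{c_i>0}c_i\vec y_i=\sum_{c_i<0}|c_i|\vec y_i$ is a convex combination in two ways. For each $j$, one of the two omits the index $j$, so $\vec y\in C_j$. This is a contradiction.
\end{proof}

\section{Variants of the models in Sections~\ref{sec:cg} and~\ref{sec:tree}}\label{app:variants}

\paragraph{Unrounded intermediate rows.}
Suppose that in~\eqref{eq:rec} later cuts combine the earlier rows before rounding, and floors are applied only to the cuts handed to B\&C. As observed in~\cite{BPSV21}, the $w$th cut is then $\lfloor\widetilde{\vec u}_w^T[A\ \vec b]\rfloor$, where
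\[
\widetilde u_w[j]=u_w[j]+\sum_{\ell<w}u_w[m+\ell]\,\widetilde u_\ell[j]\qquad(j\in[m]).
\]
By induction, $\widetilde{\vec u}_w\in[0,2^{w-1}]^m$. Letting $(\widetilde{\vec u}_1,\dots,\widetilde{\vec u}_W)$ range over all of $[0,2^{W-1}]^{mW}$ can only enlarge the class. On this box, each of the $q=W(n+1)$ cut coefficients is a convex labeling with $L=2^{W-1}\gamma+1$ labels. Corollary~\ref{cor:pdim} bounds the pseudo-dimension by
\[
4mW\log_2(2qL)=O\big(mW(W+\log(\alpha+\beta+n))\big),
\]
which again implies~\cite[Theorem~3.5]{BPSV21}. Replacing $W$ by $kW$ gives their bound for waves. Lemma~\ref{lem:count} with $\lambda=1/(2q)$ shows that one IP has at most $2(2qL)^{mW}$ sequences of cuts, so Theorem~\ref{thm:policy} gives their bound for policies.

\paragraph{Other tie-breaking rules.}
Suppose that tree search breaks ties by an arbitrary deterministic function of the state and the set of maximizers. Fix an input. Its action sequences are the leaves of a rooted tree with $L=\prod_jT_j^\kappa$ leaves. Fewer than $L$ nodes of this tree have two or more children, and none has more than $L$ children. For each such node and each pair of its actions, the sign of the difference between the two weighted scores is a convex labeling of $\R^d$ with three labels. These labelings determine the run, and there are at most $L^3$ of them. Corollary~\ref{cor:pdim} gives the bound $4d\log_2(6L^3)$, so Theorem~\ref{thm:main} changes by at most a factor of three. The same holds for Theorem~\ref{thm:policy}, which is the case $\kappa=t=1$.

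\end{document}
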